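# Frequency Collapse and the Exact Error of Quantum Neural Networks for Fractional Relaxation Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum physics-informed neural networks have recently been applied to equations with memory, using an affine feature map whose frequencies are trained. We ask which frequencies are best for the relaxation-type solutions of such equations. If a function or its derivative is completely monotone, we prove that the smallest $L^2(0,1)$-error of an $n$-qubit network equals the error of best approximation by polynomials of degree less than $3^n$. For $\sqrt t$, for instance, it is exactly $1/(\sqrt2\,(4\cdot9^n-1))$. Unless the target is affine, the optimum is not attained: along every minimizing sequence, all frequencies collapse to zero and the readout weights diverge. The proof rests on a comparison theorem for trigonometric sums with arbitrary real frequencies. We also determine the cost of preventing the collapse. With readout weights bounded by $R\ge36^n$, the best error for the Mittag-Leffler solution of order $\alpha$ has exact order $(3^n\min\{3^n,\log R\})^{-\alpha-1/2}$.

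## 1. Introduction

Quantum neural networks (QNNs) are increasingly used as trial functions for differential equations. Their outputs are trigonometric sums whose frequencies are set by the data-encoding gates [1]. It has therefore been proposed to train these frequencies along with the circuit, so that the model can adapt its basis to the target [2, 3].

Gupta and Behera [4] apply such a network to integro-differential and time-fractional equations. Following Gonon and Jacquier [5], they prove an $\mathcal O(n^{-1/2})$ error bound with $n$ qubits by drawing the frequencies from the Fourier transform of the target. Solutions of fractional equations, however, typically have a $t^\alpha$ singularity at the initial time and relax over many time scales. Classical methods resolve these scales with graded meshes, or with decaying exponentials whose rates are widely spread [6]. One might expect trainable frequencies to spread out in the same way. This leads to our question: *which frequencies are optimal for a relaxation-type solution, and what error do they achieve?*

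In this work, we show that it is optimal to send all the frequencies to zero. The main contributions are as follows:

- We prove that, among all real trigonometric spaces with $N$ frequencies, the inner product of the residuals of $e^{-s_1t}$ and $e^{-s_2t}$ is smallest in the polynomial limit, for all $s_1,s_2>0$ (Theorem 1).
- We deduce the exact $n$-qubit error for every completely monotone target and every $n$, and we prove frequency collapse (Theorem 2).
- We find the sharp trade-off between qubits, readout weights and accuracy for fractional relaxation (Theorem 3).

Section 2 states the model problems, and Section 3 describes the network and earlier work. Section 4 determines the exact error, and Section 5 treats bounded readout weights. Section 6 gives applications, and Section 7 concludes.

**Notation:** We write $\langle g,h\rangle_\tau=\int_0^\tau g\bar h\,dt$, with norm $\|\cdot\|_\tau$, and omit the subscript when $\tau=1$. We set $e_s(t)=e^{-st}$ and $D=d/dt$. The $L^2(0,1)$-distance from $f$ to the polynomials of degree less than $N$ is $d_N(f)$.

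## 2. Problem Statement

We work on $(0,1)$. Other intervals follow by rescaling.

### 2.1. Model Problem I: Fractional Relaxation

For $0<\alpha<1$ and $\lambda>0$, the Caputo equation $D_t^\alpha u+\lambda u=0$, $u(0)=1$, has the solution [7]

$$
E_\alpha(-\lambda t^\alpha)=\sum_{j\ge0}\frac{(-\lambda t^\alpha)^j}{\Gamma(j\alpha+1)}
=\frac{\lambda\sin\pi\alpha}{\pi}\int_0^\infty\frac{e^{-st}s^{\alpha-1}\,ds}{s^{2\alpha}+2\lambda s^\alpha\cos\pi\alpha+\lambda^2}.\tag{1}
$$

### 2.2. Model Problem II: Subdiffusion

Let $(\lambda_j,\varphi_j)$ be the orthonormal Dirichlet eigenpairs of $-\Delta$ on a bounded smooth domain $\Omega$. The equation $D_t^\alpha u=\Delta u$, with zero boundary values and initial value $u_0\in L^2(\Omega)$, has the solution [8]

$$
u(\boldsymbol x,t)=\sum_j(u_0,\varphi_j)\,E_\alpha(-\lambda_jt^\alpha)\,\varphi_j(\boldsymbol x).\tag{2}
$$

### 2.3. The Target Classes

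For $k\ge0$, let $\mathcal M_k$ consist of the real $f\in L^2(0,1)$ such that

$$
\pm f^{(k)}(t)=\int_{[0,\infty)}e^{-st}\,d\nu(s),\qquad0<t\le1,\tag{3}
$$

for one choice of sign and a positive measure $\nu$. By Bernstein's theorem, $\mathcal M_0$ contains all completely monotone functions on $(0,\infty)$ that are square integrable near $0$, including (1). We have $\mathcal M_0\subset\mathcal M_1\subset\cdots$, and $t^\alpha\in\mathcal M_1$ for $0<\alpha<1$.

## 3. Background and Related Works

### 3.1. Construction of the QNN

The network of [4] prepares $|\boldsymbol z\rangle=\bigotimes_{j=1}^nR_y(z_j)|0\rangle$ with $\boldsymbol z=\boldsymbol at+\boldsymbol b$. It then applies a product $U$ of layers. Each layer consists of arbitrary single-qubit rotations followed by

$$
E=\mathrm{CNOT}_{1,2}\cdots\mathrm{CNOT}_{n-1,n}\,\mathrm{CNOT}_{n,1},
$$

with $E=I$ if $n=1$. The output is

$$
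u_\theta(t)=c_0+\sum_{j=1}^nc_j\langle\boldsymbol z|U^\dagger Z_jU|\boldsymbol z\rangle.\tag{4}
$$

We define $Q_n(f)=\inf_\theta\|f-u_\theta\|$, where the infimum runs over all parameters and all depths. We write $Q_n(f;R)$ for the infimum under the constraint $|c_0|+\|\boldsymbol c\|_1\le R$. This constraint controls the measurement cost, since $\mathcal O(R^2/\varepsilon^2)$ shots estimate the output to accuracy $\varepsilon$.

The frequency count for such circuits is due to Gil Vidal and Theis [9]. The ternary encoding used below is that of Shin, Teo and Jeong [10]. Approximation rates over function classes are known for QNNs [4, 5, 11] and for cosine networks [12]. They do not identify the best error or the best frequencies for a given target.

### 3.2. Approximation by Exponential Sums

Best approximation of completely monotone functions by *real* exponentials was studied by Kammler [13]. The closest precedent for our comparison is the improvement theorem of Pinkus and Smith [14], which compares different sets of real exponents by counting zeros. That method does not apply to oscillatory exponentials, whose sums can have arbitrarily many zeros.

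It is well known that trigonometric sums with colliding frequencies tend to polynomials. This limit supplies near-extremal examples for the endpoint inequalities of Erdélyi [15] and the extrapolation bounds of Zhang [16]. In particular, [15, Theorem 2.3] states, with a constant due to Denisov, that

$$
\sup_{[0,1]}|g|\le\frac{\pi N}{2}\|g\|\qquad\text{for }g=\sum_{j=1}^N\gamma_je^{i\omega_jt},\quad\omega_j\in\mathbb R.\tag{5}
$$

Erdélyi suggests that the constant at the endpoint should be $N$. We need that form as a tool, so we include a proof in Lemma 1. Differentiating with respect to the length of the interval, as in Lemma 2, is Krein's method; see [17]. To our knowledge, the optimality of colliding frequencies for approximating a fixed target has not been established before.

## 4. Approximation Capabilities of the QNN

We first describe the network outputs. We then derive a differential system for the approximation residuals and compare it with the polynomial case.

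For a multiset $\Lambda=\{\omega_1,\dots,\omega_N\}$ of real numbers, let

$$
V_\Lambda=\ker\prod_{j=1}^N(D-i\omega_j).
$$

The divided differences of $\omega\mapsto e^{i\omega t}$ give a basis of $V_\Lambda$ that is analytic in $\boldsymbol\omega\in\mathbb R^N$, even where frequencies coincide. Hence the orthogonal projection onto $V_\Lambda$ is analytic in $\boldsymbol\omega$. We call $\Lambda$ *symmetric* if $\Lambda=-\Lambda$. In that case, projections of real functions are real. The multiset $\Lambda_*=\{0,\dots,0\}$ gives the polynomials of degree less than $N$.

### 4.1. The Set of Network Outputs

Let $\mathcal T_n$ be the space of real trigonometric polynomials in $\boldsymbol z$ with spectrum in $\{-1,0,1\}^n$. Let $\Lambda(\boldsymbol a)$ be the multiset of the $3^n$ numbers $\boldsymbol\ell\cdot\boldsymbol a$ with $\boldsymbol\ell\in\{-1,0,1\}^n$. It is symmetric and contains $0$.

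**Proposition 1.** *Products of layers are dense in the unitary group, up to a phase. As functions of $\boldsymbol z$, the outputs (4) form a dense subset of $\mathcal T_n$. In particular, $u_\theta\in V_{\Lambda(\boldsymbol a)}$.*

**Proof.** The closure of the set of products of layers is a closed subsemigroup of a compact group, so it is a group. It contains $E$ and all single-qubit rotations, and hence the rotations generated by $E^\dagger Z_jE$. For $n\ge2$,

$$
E^\dagger Z_1E=Z_nZ_1,\qquad E^\dagger Z_jE=Z_{j-1}Z_j\quad(3\le j\le n).
$$

These pairs form a connected graph. The group therefore contains all CNOT gates, and so all unitaries up to a phase [18].

The outputs lie in $\mathcal T_n$ because $|\boldsymbol z\rangle\langle\boldsymbol z|=\bigotimes_j\frac12(I+X\sin z_j+Z\cos z_j)$.

For density, take $M=\sum_j2^jY_j$, which has simple spectrum and satisfies $\langle\boldsymbol z|M|\boldsymbol z\rangle=0$. As $H$ runs over the Hermitian matrices, $i[H,M]$ runs over all Hermitian matrices with zero diagonal in the eigenbasis of $M$. These include every nonidentity string in $\{I,X,Z\}^{\otimes n}$. Thus the map sending $H$ to the nonconstant part of $\langle\boldsymbol z|e^{iH}Me^{-iH}|\boldsymbol z\rangle$ is a submersion at $H=0$, and its image contains a neighborhood of $0$. Since $M$ is unitarily equivalent to $\sum_j2^jZ_j$, scaling $\boldsymbol c$ and choosing $c_0$ yields every element of $\mathcal T_n$ for some unitary $U$. ∎

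### 4.2. Endpoint Values and Residuals

Let $\kappa_0,\kappa_\tau\in V_\Lambda$ represent evaluation at $0$ and at $\tau$ with respect to $\langle\cdot,\cdot\rangle_\tau$. The antiunitary involution $(Jg)(t)=\overline{g(\tau-t)}$ preserves $V_\Lambda$ and exchanges $\kappa_0$ and $\kappa_\tau$. Put

$$
K(\tau)=\kappa_0(0)=\kappa_\tau(\tau),\qquad\beta(\tau)=-\kappa_\tau(0).
$$

We have $K(\tau)=\max_{g\in V_\Lambda}\{2\operatorname{Re}g(0)-\|g\|_\tau^2\}$, with maximizer $\kappa_0$. Differentiation and rescaling give

$$
K'=-|\beta|^2,\qquad\tau K_\Lambda(\tau)=K_{\tau\Lambda}(1).\tag{6}
$$

For $\Lambda_*$, the Legendre basis gives $K=N^2/\tau$ and $\beta=(-1)^NN/\tau$.

**Lemma 1.** *For every $\Lambda$ of size $N$, the function $\Delta(\tau)=N^2/\tau-K(\tau)$ is nonnegative. If $\Lambda$ has two distinct elements, then $\Delta>0$ outside a discrete subset of $(0,\infty)$.*

**Proof.** Take $\tau=1$, and first let the frequencies be distinct. Write

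$$
\chi_j=e^{i\omega_jt},\qquad\kappa_0=\sum_jp_j\chi_j,\qquad\xi_j=\langle t\chi_j,\kappa_0\rangle.
$$

Then $\kappa_1=\sum_jq_j\chi_j$ with $q_j=\bar p_je^{-i\omega_j}$. The variational formula for $K$ gives $\partial K/\partial\omega_j=2\operatorname{Im}(p_j\xi_j)$.

Let $(h_j)$ be the basis of $V_\Lambda$ dual to $(\chi_j)$, so that $h_j(0)=\bar p_j$ and $h_j(1)=\bar q_j$. Integration by parts against each $\chi_l$ shows that $h_j'-i\omega_jh_j=\bar q_j\kappa_1-\bar p_j\kappa_0$. Integrating $(t\chi_j\bar h_j)'$ over $(0,1)$ then gives

$$
1=p_j\xi_j+q_j\langle(1-t)\chi_j,\kappa_1\rangle=2\operatorname{Re}(p_j\xi_j),
$$

where the last equality follows by applying $J$. The same symmetry gives $\langle(1-t)\kappa_1,\kappa_0\rangle=\langle t\kappa_1,\kappa_0\rangle$. Hence $-\beta=2\sum_jq_j\xi_j$, and

$$
|\beta|^2\le N\sum_j|2p_j\xi_j|^2=N^2+N|\nabla_{\boldsymbol\omega}K|^2.
$$

By (6), $K=|\beta|^2+\boldsymbol\omega\cdot\nabla_{\boldsymbol\omega}K$. Therefore

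$$
K\le N^2+N|\nabla_{\boldsymbol\omega}K|^2+\boldsymbol\omega\cdot\nabla_{\boldsymbol\omega}K,
$$

and by continuity this holds on all of $\mathbb R^N$.

By (5), $K$ is bounded. So for $\varepsilon>0$ the function $K-\varepsilon\log(1+|\boldsymbol\omega|^2)$ has a maximum point. At that point, $|\nabla K|\le\varepsilon$ and $\boldsymbol\omega\cdot\nabla K\le2\varepsilon$, so the maximum is at most $N^2+N\varepsilon^2+2\varepsilon$. Letting $\varepsilon\to0$ and using (6) proves $\Delta\ge0$.

Finally, let $n_1,n_2,\dots$ be the multiplicities in $\Lambda$. By the Riemann–Lebesgue lemma, $K_{\tau\Lambda}(1)\to\sum n_i^2$ as $\tau\to\infty$. This is less than $N^2$ if $\Lambda$ has two distinct elements. The analytic function $\Delta$ is then not identically zero. ∎

From now on, $\Lambda$ is symmetric. For $s>0$, let $\rho_s$ be $e_s$ minus its projection onto $V_\Lambda$ in $L^2(0,\tau)$. Put $A_s(\tau)=\rho_s(0)$ and $B_s(\tau)=\rho_s(\tau)$.

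**Lemma 2.** *We have*

$$
(s_1+s_2)\langle\rho_{s_1},\rho_{s_2}\rangle_\tau=A_{s_1}A_{s_2}-B_{s_1}B_{s_2},\tag{7}
$$

$$
A_s'=\beta B_s,\qquad B_s'=\beta A_s-sB_s.\tag{8}
$$

*Both $A_s$ and $B_s$ are bounded, $A_s>|B_s|$, and $(A_s,B_s)\to(1,0)$ as $\tau\to\infty$.*

**Proof.** We have $(D+s)\rho_s\in V_\Lambda$ and $\rho_s\perp V_\Lambda$. Integrating $D(\rho_{s_1}\rho_{s_2})$ gives (7).

Integration by parts against $V_\Lambda$ gives $(D+s)\rho_s=B_s\kappa_\tau-A_s\kappa_0$. Differentiating the orthogonality relations in $\tau$ gives $\partial_\tau\rho_s=-B_s\kappa_\tau$. Evaluating these two identities at the endpoints yields (8).

At either endpoint, the projection of $e_s$ has modulus at most $\sqrt K\,\|e_s\|_\tau\le N\min\{1,(2s\tau)^{-1/2}\}$. This proves boundedness and the limit. Since $e_s\notin V_\Lambda$, (7) gives $A_s^2>B_s^2$, and $A_s>0$ follows by continuity. ∎

In the polynomial case, (8) is solved by modified Bessel functions. For $x>0$, define

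$$
X=\sqrt x\,I_{N-1/2},\quad Y=\sqrt x\,I_{N+1/2},\quad\tilde X=\sqrt x\,K_{N+1/2},\quad\tilde Y=\sqrt x\,K_{N-1/2}.
$$

The recurrences, the Wronskian and monotonicity in the order [19, §§10.28, 10.29, 10.37] give

$$
X'=\tfrac NxX+Y,\quad Y'=X-\tfrac NxY,\quad\tilde X'=-\tfrac Nx\tilde X-\tilde Y,\quad\tilde Y'=\tfrac Nx\tilde Y-\tilde X,\tag{9}
$$

together with $X\tilde X+Y\tilde Y=1$, $X>Y>0$ and $\tilde X>\tilde Y>0$.

**Lemma 3.** *Let $m_*=(X-Y)/(X+Y)$ and $v=X\tilde X-Y\tilde Y$. Then $0<m_*<v<1$, the function $xv(x)$ is bounded and nondecreasing, and*

$$
v'=-2v+\frac{4(v-m_*)}{1-m_*^2}.\tag{10}
$$

**Proof.** Put $S_\pm=X\tilde Y\pm Y\tilde X$. By (9),

$$
v'=-2S_-,\qquad S_-'=\tfrac{2N}xS_+-2v,\qquad S_+'=\tfrac{2N}xS_-.
$$

The Wronskian gives $v<1$ and $v-m_*=2XY(\tilde X-\tilde Y)/(X+Y)>0$. Hence $4(v-m_*)/(1-m_*^2)=2(v-S_-)$, which proves (10).

Differentiating $g=(xv)'=v-2xS_-$ twice gives

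$$
g''-\frac2xg'-4\Big(1+\frac{N^2-1}{x^2}\Big)g=-\frac{4(N^2-1)}{x^2}\,v\le0.
$$

Thus $g$ has no negative local minimum.

The products $X\tilde Y$ and $Y\tilde X$ have the form $xI_\nu K_\nu$ with $\nu>0$. They tend to $0$ as $x\to0$, and equal $\frac12+\mathcal O(x^{-2})$ as $x\to\infty$ [19, §§10.30, 10.40]. Since $v^2=1-4(X\tilde Y)(Y\tilde X)$, it follows that $g(0+)=1$, $g(\infty)=0$, and $xv$ is bounded. Therefore $g\ge0$. ∎

**Lemma 4.** *The function $F(\psi_1,\psi_2)=-\log\big(1-\sqrt{(1-e^{-2\psi_1})(1-e^{-2\psi_2})}\big)$ is concave on $[0,\infty)^2$.*

**Proof.** By continuity, it suffices to work in the interior. Let $y_i=2\psi_i$ and $h(y)=-\log(1-e^{-y})$. Then $2h(F)=h(y_1)+h(y_2)$, $h'<0$ and $h'^2=e^{-y}h''$. Along a line, put $\Sigma=\sum_ih''(y_i)\dot y_i^2$. By Cauchy–Schwarz,

$$
2h''(F)\dot F^2=\tfrac12e^F\Big(\sum_ih'(y_i)\dot y_i\Big)^2\le\tfrac12e^F(e^{-y_1}+e^{-y_2})\,\Sigma\le\Sigma.
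$$

The last step is the arithmetic–geometric mean inequality. Hence $2h'(F)\ddot F=\Sigma-2h''(F)\dot F^2\ge0$, so $\ddot F\le0$. ∎

### 4.3. The Comparison Theorem

Write $G_\Lambda(s_1,s_2)=\langle\rho_{s_1},\rho_{s_2}\rangle$ for the residual kernel at $\tau=1$.

**Theorem 1.** *Let $\Lambda\ne\Lambda_*$ be a symmetric multiset of $N$ real numbers. Then*

$$
G_\Lambda(s_1,s_2)>G_{\Lambda_*}(s_1,s_2)>0\qquad\text{for all }s_1,s_2>0.
$$

The pointwise bound $|\beta|\le N/\tau$ fails already for $N=2$, so the systems (8) cannot be compared directly. Lemma 1 controls only the tails of $\int\beta^2$. We therefore bound $\log(G_{\Lambda_*}/G_\Lambda)$ by an integral of $\beta^2-N^2/\tau^2$ against a nondecreasing weight.

**Proof.** Positivity follows from Lemma 2. A star marks quantities belonging to $\Lambda_*$. Changing the signs of $\beta_*$ and $B_*$ together preserves (7) and (8), so we may take $\beta_*=N/\tau$. By (6),

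$$
\beta^2-\beta_*^2=\Delta'.
$$

*Step 1: linearization.* Fix $s>0$ and drop it from the notation. Put $m=B/A\in(-1,1)$ and $\psi=-\frac12\log(1-m^2)\ge0$. By (8),

$$
m'=\beta(1-m^2)-sm,\qquad(\log A)'=\beta m,\qquad\psi'=\beta m-s(e^{2\psi}-1).\tag{11}
$$

With $x=s\tau/2$, the pair $e^x(A_*+B_*,A_*-B_*)$ solves the first two equations in (9) and is bounded near $0$. The independent solution $(\tilde Y,-\tilde X)$ is unbounded there. So the pair is a multiple of $(X,Y)$, and $B_*/A_*$ is the function $m_*$ of Lemma 3. Below, $m_*$ and $v$ are evaluated at $x=s\tau/2$, and primes denote $d/d\tau$.

Define

$$
z=\beta m-\beta_*m_*,\quad\delta=\psi-\psi_*,\quad\mu=\frac{m_*}{2\beta_*},\quad\gamma=\frac{\beta_*(1-m_*^2)}{m_*},\quad\sigma=\frac{2s}{1-m_*^2}.
$$

We have $\beta m\le\mu\beta^2+m^2/(4\mu)$, with equality at $(\beta_*,m_*)$. Also, $m^2=1-e^{-2\psi}$ is concave in $\psi$, and $e^{2\psi}$ is convex. Taking tangent lines at $\psi_*$ gives

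$$
z\le\mu\Delta'+\gamma\delta,\qquad\delta'\le z-\sigma\delta.\tag{12}
$$

*Step 2: the range $\tau>1$.* Put $r=v/m_*-1>0$. From (10) and $m_*'/m_*=\gamma-s$, we get $r'=\sigma r-\gamma(1+r)$. By (12),

$$
z+(r\delta)'\le(1+r)(z-\gamma\delta)\le w\Delta',\qquad w=(1+r)\mu=\frac{\tau v}{2N}.
$$

By Lemma 3, $w$ is bounded and nondecreasing. As $\tau\to\infty$, we have $A,A_*\to1$ and $-r\delta\le\psi_*/m_*\to0$. Integration gives

$$
\log\frac{A_*(1)}{A(1)}\le r(1)\delta(1)+\int_1^\infty w\Delta'\,d\tau.\tag{13}
$$

*Step 3: the range $\tau<1$.* Put $q(\tau)=\exp\big(-\int_\tau^1(\sigma-\gamma)\big)$. By (12), $(q\delta)'\le q\mu\Delta'$. The weight $q\mu$ is strictly increasing, because

$$
(\log q\mu)'=\sigma-s+1/\tau>0.
$$

Near $0$ we have $Y/X=x/(2N+1)+\mathcal O(x^3)$. Hence $\sigma=(2N+1)/\tau+\mathcal O(1)$ and $\gamma=\mathcal O(1)$, so $q=\mathcal O(\tau^{2N+1})$. By Cramer's rule, $1-m^2$ is a nonzero meromorphic function of $\tau$ near $0$. Thus $\delta=\mathcal O(\log(1/\tau))$ and $q\delta\to0$. It follows that

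$$
\delta(1)\le\int_0^1q\mu\Delta'\,d\tau.\tag{14}
$$

The integrals in (13) and (14) converge absolutely, since $\int_\tau^\infty\beta^2\le N^2/\tau$.

*Step 4: joining the weights.* Use the subscript $i$ for $s=s_i$. By (7), at $\tau=1$,

$$
-\log\big((s_1+s_2)G_\Lambda\big)\le-\log A_1-\log A_2+F(\psi_1,\psi_2),
$$

with equality for $\Lambda_*$. Let $F_1,F_2>0$ be the partial derivatives of $F$ at the starred point. Explicitly,

$$
F_1=\frac{m_{*2}(1-m_{*1}^2)}{m_{*1}(1-m_{*1}m_{*2})},
$$

and $F_2$ is obtained by exchanging the indices. Consequently

$$
F_1m_{*1}+F_2m_{*2}=m_{*1}+m_{*2}.\tag{15}
$$

By Lemma 4, $F(\psi_1,\psi_2)$ exceeds its starred value by at most $F_1\delta_1(1)+F_2\delta_2(1)$. Combining this with (13) and (14), we obtain

$$
\log\frac{G_{\Lambda_*}}{G_\Lambda}\le\int_0^\infty W\Delta'\,d\tau,\qquad
W=\begin{cases}\sum_i(r_i(1)+F_i)\,q_i\mu_i,&\tau<1,\\ w_1+w_2,&\tau\ge1.\end{cases}
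$$

Identity (15) says exactly that $W$ is continuous at $\tau=1$. Moreover, $W$ is bounded and nondecreasing, $W'>0$ on $(0,1)$, and $W=\mathcal O(\tau^{2N+2})$ at $0$. Since $0\le\Delta\le N^2/\tau$, integration by parts has no boundary terms. By Lemma 1,

$$
\log\frac{G_{\Lambda_*}}{G_\Lambda}\le-\int_0^\infty W'\Delta\,d\tau<0.\qquad∎
$$

Because the comparison holds off the diagonal, it passes to positive mixtures of exponentials.

**Corollary 1.** *Let $f\in\mathcal M_k$. Let $\Lambda$ be a symmetric multiset of size $N$ that contains $0$ at least $k$ times. Then $\operatorname{dist}(f,V_\Lambda)\ge d_N(f)$. The inequality is strict if $f$ is not a polynomial and $\Lambda\ne\Lambda_*$.*

**Proof.** If $k=0$, put $\phi_s=e_s$. Otherwise, put

$$
\phi_s(t)=\int_t^1\frac{(y-t)^{k-1}}{(k-1)!}e^{-sy}\,dy.
$$

By (3), $f$ equals $\pm\int\phi_s\,d\nu(s)$ up to a polynomial of degree less than $k$. For $s>0$, the function $\phi_s$ equals $s^{-k}e_s$ up to such a polynomial. These polynomials lie in $V_\Lambda$.

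Since $\phi_s\ge0$, the integrals over $[0,S]$ converge in $L^2$ as $S\to\infty$. Since $G_\Lambda>0$, monotone convergence gives

$$
\operatorname{dist}(f,V_\Lambda)^2=\iint(s_1s_2)^{-k}G_\Lambda(s_1,s_2)\,d\nu(s_1)\,d\nu(s_2),\tag{16}
$$

where the integrand is extended continuously to $s_i=0$. The same formula holds for $\Lambda_*$, so Theorem 1 applies. If $f$ is not a polynomial, then $\nu((0,\infty))>0$, which gives strictness. ∎

### 4.4. The Exact Error and Frequency Collapse

**Theorem 2.** *Let $n\ge1$ and $N=3^n$.*

1. *If $f\in\mathcal M_1$, then $Q_n(f)=d_N(f)$.*
2. *If $f\in\mathcal M_1$ is not affine, then every sequence of networks with $\|f-u_\theta\|\to Q_n(f)$ satisfies $\boldsymbol a\to0$ and $\|\boldsymbol c\|_1\to\infty$. In particular, the infimum is not attained.*
3. *If $f\in\mathcal M_k$ with $k\ge1$, then $d_{N+k-1}(f)\le Q_n(f)\le d_N(f)$.*

**Proof.** Take $a_j=3^{j-1}h$ with $h>0$. The $N$ elements of $\Lambda(\boldsymbol a)$ are then distinct, so Proposition 1 gives $Q_n(f)\le\operatorname{dist}(f,V_{\Lambda(\boldsymbol a)})$. The right side tends to $d_N(f)$ as $h\to0$. For the lower bound, take any $\boldsymbol a$, add $k-1$ zeros to $\Lambda(\boldsymbol a)$, and apply Corollary 1. This proves parts 1 and 3.

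For part 2, note that a non-affine $f\in\mathcal M_1$ is not a polynomial. From any subsequence of a minimizing sequence, extract a further one along which $u_\theta$ converges weakly to some $g$ and every $\boldsymbol\ell\cdot\boldsymbol a$ converges in $[-\infty,\infty]$. Then $\|f-g\|\le d_N(f)$. The finite limits form a symmetric multiset $\Lambda'$ of odd size that contains $0$.

Each $u_\theta$ is annihilated by

$$
\prod_{\omega\text{ bounded}}(D-i\omega)\prod_{\omega\text{ unbounded}}\Big(1-\frac D{i\omega}\Big).
$$

Passing to the limit in distributions gives $g\in V_{\Lambda'}$. If $\Lambda'$ had fewer than $N$ elements, padding it with pairs $\pm1$ would contradict the strict inequality in Corollary 1. So it has $N$ elements, and the same inequality forces $\Lambda'=\Lambda_*$. Hence $\boldsymbol a\to0$.

Finally, $|u_\theta'|\le\|\boldsymbol c\|_1\|\boldsymbol a\|_1$. If $\|\boldsymbol c\|_1$ were bounded along a subsequence, the corresponding limit $g$ would be constant. Padding $\{0\}$ with pairs $\pm1$ would again contradict Corollary 1. ∎

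**Remark 1.** The lower bounds use only the spectrum $\Lambda(\boldsymbol a)$. They therefore hold for every data re-uploading circuit with $n$ affine Pauli encoding gates, on any number of qubits [1, 9].

**Remark 2.** The construction in [4, Theorem 1] uses the functions $c_0+\sum_{j=1}^nc_j\cos(a_jt+b_j)$. These are also the classical shallow cosine networks. The same proof shows that their best error for $f\in\mathcal M_1$ is exactly $d_{2n+1}(f)$, and that their frequencies collapse as well.

## 5. Approximation with Bounded Readout Weights

Theorem 2 shows that the optimum requires unbounded readout weights. We now determine what is lost under a bound.

**Theorem 3.** *Let $f(t)=E_\alpha(-\lambda t^\alpha)$, $n\ge2$, $N=3^n$ and $R\ge36^n$. There are $c,C>0$, depending only on $\alpha$ and $\lambda$, such that*

$$
c\,\big(N\min\{N,\log R\}\big)^{-\alpha-1/2}\le Q_n(f;R)\le C\,\big(N\min\{N,\log R\}\big)^{-\alpha-1/2}.
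$$

**Proof.** *Step 1: a penalized endpoint bound.* Fix an admissible network, and let $\Lambda$ be the set of distinct elements of $\Lambda(\boldsymbol a)$. Since $|u_\theta|\le R$ on $\mathbb R$, the coefficient vector of $u_\theta$ has Euclidean norm at most $R$.

For $\eta>0$, identify $g=\sum\gamma_\omega e^{i\omega t}\in V_\Lambda$ with $(g,\sqrt\eta\,\boldsymbol\gamma)\in L^2(0,\tau)\oplus\mathbb C^\Lambda$. Identify $e_s$ and $f$ with $(e_s,0)$ and $(f,0)$. Let $K_\eta(\tau)$ be the squared norm of evaluation at $0$ on $V_\Lambda$ in this space. It is nonincreasing in $\tau$.

By the symmetry $J$, $K_\eta(\tau)$ is also the squared norm of evaluation at $\tau$. That norm equals $\frac d{d\tau}\log\det(\mathbf H_\tau+\eta I)$, where $\mathbf H_\tau$ is the Gram matrix of the exponentials on $(0,\tau)$. Integrating over $(0,1)$, and using Hadamard's inequality and Lemma 1, gives

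$$
K_\eta:=K_\eta(1)\le N\min\{N,\log(1+1/\eta)\}.\tag{17}
$$

*Step 2: the lower bound.* Take $\tau=1$. On the second summand, $D$ acts as the skew-Hermitian matrix $\operatorname{diag}(i\omega)$. So we still have

$$
\langle Dg,h\rangle+\langle g,Dh\rangle=g(1)\overline{h(1)}-g(0)\overline{h(0)},\tag{18}
$$

and (7) holds for the new residuals. It gives $|A_s|>|B_s|$, so $A_s$ has constant sign in $s$. The new residual kernel $G$ is therefore positive.

Let $h_s$ be the projection of $e_s$ onto $V_\Lambda$. By (18), $\langle e_s,Dh_s\rangle=\langle h_s,Dh_s\rangle\le\frac12K_\eta\|h_s\|^2$. Applying (18) to the pair $(e_s,h_s)$ now gives

$$
s\|h_s\|^2\le\tfrac12K_\eta\|h_s\|^2+2\sqrt{K_\eta}\,\|h_s\|.
$$

Thus $\|h_s\|\le4\sqrt{K_\eta}/s$ for $s\ge K_\eta$. Put $S=160N\min\{N,\log(e+1/\eta)\}$. By (17), for $s_1,s_2\in[S,2S]$,

$$
G(s_1,s_2)\ge\frac{1-e^{-2}}{4S}-\frac{16K_\eta}{S^2}\ge\frac1{10S}.
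$$

The measure in (1) gives $[S,2S]$ mass at least $cS^{-\alpha}$. Formula (16), with $k=0$ and the positive kernel $G$, then yields

$$
\|f-u_\theta\|_{L^2(0,1)}^2+\eta R^2\ge c_1S^{-2\alpha-1}.
$$

Choose $\eta=c_1(160N^2)^{-2\alpha-1}/(2R^2)$. Then $\eta R^2$ is at most half of the right side, and $\log(e+1/\eta)\le C\log R$. This proves the lower bound.

*Step 3: a trigonometric approximant.* We use polynomials in a trigonometric variable, as in Fourier extension [20]. Put

$$
M=\frac{3^{n-1}-1}2\ge\frac N9,\qquad\delta=\min\Big\{\frac18,\frac{\log R}{4M}\Big\},\qquad y(t)=\sin^2\Big(\frac t8+\delta\Big)-\sin^2\delta.
$$

The map $y$ sends $[0,1]$ increasingly into $[0,1/16]$. Its inverse is

$$
t(y)=4\int_0^y\big[(\zeta+\sin^2\delta)(\cos^2\delta-\zeta)\big]^{-1/2}\,d\zeta.
$$

In the sector $|\arg y|<\pi/3$, $0<|y|<1/4$, the integrand has argument at most $\pi/4$ in absolute value. So $t(y)$ is analytic and nonzero there, with $|\arg t|<\pi$, $|t'|\le C/\delta$ and $|t|\le C\min\{1,|y|/\delta\}$. Hence $f(t(y))-1$ is analytic in the sector and bounded by $C(|y|/\delta)^\alpha$.

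Fix a smooth cutoff $0\le\chi\le1$ that equals $1$ on $[0,1/16]$ and vanishes beyond $1/8$. Put

$$
P(\phi)=\chi(\sin^2\phi)\,\big[f(t(\sin^2\phi))-1\big].
$$

Then $|P|\le1$, and Cauchy's estimates give $|P^{(l)}(\phi)|\le C_l\delta^{-\alpha}|\phi|^{2\alpha-l}$ for $0<|\phi|\le\pi/2$. For $j\ne0$, the coefficients of $P$ with respect to $e^{2ij\phi}$ satisfy

$$
|\hat P_j|\le C\delta^{-\alpha}|j|^{-2\alpha-1},\qquad|\hat P_{j+1}-\hat P_j|\le C\delta^{-\alpha}|j|^{-2\alpha-2}.
$$

To see this, cut $P$ and $(e^{-2i\phi}-1)P$ smoothly at $|\phi|\approx1/|j|$, and integrate the outer parts by parts four times.

Let $P_M$ be the de la Vallée Poussin mean whose multiplier equals $1$ for $|j|\le M/2$ and decreases linearly to $0$ at $|j|=M$. Then $P_M=p(\sin^2\phi)$, where $\deg p\le M$ and $|p|\le3$ on $[0,1]$. Parseval's identity on $(-\pi/2,\pi/2)$ gives

$$
\|P-P_M\|_2\le C\delta^{-\alpha}M^{-2\alpha-1/2},\qquad\|\phi\,(P-P_M)\|_2\le C\delta^{-\alpha}M^{-2\alpha-3/2}.
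$$

Put $g(t)=1+p(y(t))$. Since $dt\le C\delta^{-1}\phi\,d\phi$, Cauchy–Schwarz gives

$$
\|f-g\|^2\le C(\delta M^2)^{-2\alpha-1},\qquad\text{where }\delta M^2\ge cN\min\{N,\log R\}.
$$

*Step 4: realization by the network.* On the real line, $-\sin^2\delta\le y(t)\le1$. Chebyshev's extremal inequality therefore gives

$$
|g|\le1+3T_M(1+2\sin^2\delta)\le4e^{2M\delta}\le4\sqrt R.
$$

Take $z_j=3^{j-1}t/4$ for $j<n$, and $z_n=0$. Since $g$ has degree at most $M$ in $t/4$, it is a combination of the $3^{n-1}$ products $\prod_{j<n}e^{i\ell_jz_j}$ with $\ell_j\in\{-1,0,1\}$. Each coefficient has modulus at most $4\sqrt R$.

The factor $e^{\pm iz_j}$ is the expectation of $Z_j\pm iX_j$, which has norm $2$. So $g$ is the expectation of a Hermitian operator $H$ on the first $n-1$ qubits, with $\|H\|\le4\cdot6^{n-1}\sqrt R\le R$. The operator

$$
H\otimes Z+\sqrt{R^2-H^2}\otimes X
$$

has the same expectation, has trace zero, and has square $R^2I$. It therefore equals $U^\dagger(RZ_n)U$ for some unitary $U$. By Proposition 1, $Q_n(f;R)\le\|f-g\|$. ∎

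## 6. Applications to the Model Problems

### 6.1. Fractional powers

Müntz's distance formula [21, §4.2] states that, for $\gamma>-1/2$,

$$
d_N(t^\gamma)=\frac1{\sqrt{2\gamma+1}}\prod_{j=0}^{N-1}\frac{|j-\gamma|}{j+\gamma+1}.\tag{19}
$$

For $0<\gamma<1$, Theorem 2 shows that (19) with $N=3^n$ is the exact $n$-qubit error. In particular,

$$
Q_n(\sqrt t)=\frac1{\sqrt2\,(4\cdot9^n-1)}.
$$

By Remark 2, the best error with one cosine per qubit is $1/(\sqrt2\,(4(2n+1)^2-1))$.

### 6.2. Fractional relaxation

For nonintegral $\gamma$, (19) is asymptotic to $\Gamma(\gamma+1)N^{-2\gamma-1}/(|\Gamma(-\gamma)|\sqrt{2\gamma+1})$. In the series (1), each term with $j\ge2$ thus contributes $o(N^{-2\alpha-1})$. The tail with $j\alpha>4$ is $C^4$, so it contributes $\mathcal O(N^{-4})$ by Jackson's theorem. Hence

$$
Q_n\big(E_\alpha(-\lambda t^\alpha)\big)\sim\frac{\lambda}{|\Gamma(-\alpha)|\sqrt{2\alpha+1}}\;3^{-(2\alpha+1)n}.\tag{20}
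$$

The least number of qubits for accuracy $\varepsilon$ is therefore $\frac1{2\alpha+1}\log_3\frac1\varepsilon+\mathcal O(1)$. If the readout weights are limited to $R=\varepsilon^{-p}$ with a fixed $p\ge7$, Theorem 3 shows that it becomes

$$
\frac2{2\alpha+1}\log_3\frac1\varepsilon-\log_3\log\frac1\varepsilon+\mathcal O(1).
$$

A polynomial readout bound thus doubles the number of qubits to leading order.

### 6.3. Subdiffusion

Consider a network with input $(\boldsymbol x,t)$, and let $\boldsymbol a$ be its vector of time frequencies. Each function $t\mapsto(u_\theta(\cdot,t),\varphi_j)$ lies in $V_{\Lambda(\boldsymbol a)}$. Corollary 1 applies to every mode of (2), and gives

$$
\|u-u_\theta\|_{L^2(\Omega\times(0,1))}^2\ge\sum_j(u_0,\varphi_j)^2\,d_{3^n}\big(E_\alpha(-\lambda_jt^\alpha)\big)^2.
$$

So in any space dimension, no $n$-qubit network is more accurate than the best polynomial in time of degree less than $3^n$ with coefficients in $L^2(\Omega)$.

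### 6.4. A Volterra benchmark

The first benchmark of [4] has the solution $e^{-x}\cosh x=\frac12(1+e^{-2x})$ on $[0,5]$, which is completely monotone. After rescaling, parts 1 and 2 of Theorem 2 apply. Frequency collapse therefore occurs for smooth solutions as well.

## 7. Conclusion

We determined the exact $L^2$-error of QNNs with trainable frequencies for completely monotone targets and their primitives. It equals the error of polynomials of degree less than $3^n$, and it is approached only as all frequencies collapse to zero. For fractional relaxation, we also found the exact order of the error under a bound on the readout weights.

The lower bounds hold at every depth and for every training loss. The upper bounds allow arbitrary depth, so they make no claim about gate efficiency. The collapse statement concerns sequences that minimize the $L^2$-error. Whether minimizers of the fractional physics-informed loss also collapse, and what the exact error is at a fixed depth, remain open.
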